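# Explicit model predictive control: PSPACE-hard limits of the connected-graph approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Connected-graph algorithms compute explicit model predictive control (MPC) solutions by moving between optimal active sets that differ in few constraints. Degeneracy can disconnect the full-dimensional critical regions under such moves, which raises the question of exactly when they are connected. We show that deciding this is PSPACE-complete for every fixed bound $r$ on the number of constraints changed per move. The result holds for one stable linear time-invariant plant, depending only on $r$, with unit tracking weights, input bounds only, and two parameters. Only the horizon $N$ and the reference trajectory vary. Admitting lower-dimensional regions is known to restore connectivity. We show that the distance between two nodes is then PSPACE-hard to approximate within a factor $2^{c\sqrt N}$, for some $c>0$, even when no two constraints switch along a common facet.

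*Keywords:* Explicit MPC; Multi-parametric programming; Computational complexity

## 1. Introduction

Explicit MPC replaces online optimization by the offline solution of a multi-parametric quadratic programming (mp-QP) problem (Bemporad, Morari, Dua, & Pistikopoulos, 2002). Geometrical algorithms find this solution by crossing the facets of critical regions (Spjøtvold, Kerrigan, Jones, Tøndel, & Johansen, 2006; Tøndel, Johansen, & Bemporad, 2003), while combinatorial algorithms enumerate active sets (Gupta, Bhartiya, & Nataraj, 2011). Oberdieck, Diangelakis, and Pistikopoulos (2017) joined the two by searching a connected graph of optimal active sets.

Weakly active constraints can disconnect this graph if only full-dimensional regions are kept (Ahmadi-Moshkenani, Johansen, & Olaru, 2018; Arnström & Axehill, 2024, Remarks 4 and 5). Connectivity holds under a general position assumption (Columbano, Fukuda, & Jones, 2008), and also when lower-dimensional regions are admitted (Arnström & Axehill, 2024). One might hope to replace general position by a checkable necessary and sufficient condition, perhaps after allowing larger moves. One might also hope to estimate how many moves separate two regions in the repaired graph.

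In this paper we show that both tasks are PSPACE-hard for moves of any fixed size, already for a fixed plant with two parameters. The proof makes the multipliers of a tracking problem execute a program written in the reference trajectory. This program draws an exponentially large maze in the parameter space.

The closest hardness result we know for mp-QP is the APX-hardness of computing Lipschitz constants, due to Li, Liu, and You (2026). They also use tent maps and Gray codes, but the matrices of their mp-QP depend on the instance. Löfberg (2026) proves that closed-loop stability is undecidable when the plant is part of the input. Solution paths can be exponentially long (Gärtner, Jaggi, & Maria, 2009), shortest paths on simple polytopes are NP-hard to find (Black & Steiner, 2026), and predicting particular simplex pivot rules is PSPACE-complete (Adler, Papadimitriou, & Rubinstein, 2014; Fearnley & Savani, 2015). Our results concern the active-set graph itself and do not depend on a pivot rule.

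We adapt three further ideas: simulating circuits by quadratic programs with geometrically separated scales (Fearnley, Goldberg, Hollender, & Savani, 2023), laying out formulas in a planar grid (Allender, Barrington, Chakraborty, Datta, & Roy, 2009; Goldberg, 2015), and lexicographic perturbation (Columbano et al., 2008).

### 1.1. Nomenclature

We write $s_+=\max(s,0)$ and $\operatorname{sat}(s)=s_+-(s-1)_+$. The indicator vector of a set $\mathcal K$ is $\mathbf 1_{\mathcal K}$, and $\mathbf 1_i$ is the $i$th unit vector. Distances between points and Lipschitz constants refer to the maximum norm. All data are rational, and complexity is measured in their binary length. Implied constants may depend on $r$.

A QBF is a fully quantified Boolean formula whose quantifier-free part is in conjunctive normal form. Deciding its truth is PSPACE-complete (Stockmeyer & Meyer, 1973).

## 2. Theoretical background

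### 2.1. The MPC problem and its active sets

We consider the tracking problem

$$
\begin{aligned}
\min_u\quad &\tfrac12\sum_{t=0}^{N-1}\|y_t-y_t^R\|_2^2\\
\text{s.t.}\quad &x_{t+1}=Ax_t+Bu_t,\qquad y_t=Dx_t+Eu_t,\\
&0\le u_t\le 4,\\
&x_0=(\theta_1,\theta_2,0,\dots,0),\qquad \theta\in\Theta=[0,1]^2,
\end{aligned}\tag{1}
$$

where $E$ is invertible. Eliminating the states gives a strictly convex mp-QP with bound constraints. It is feasible for every $\theta$, and its optimizer and multipliers are unique, continuous and piecewise affine.

**Remark 1.** The active constraints of (1) are always linearly independent. For our plants, both $A$ and $A-BE^{-1}D$ are Schur stable. The plant and its inverse thus have summable impulse responses, so the condition number of the Hessian is bounded independently of $N$.

**Definition 2** (*Active sets*)**.** Let $\mathcal A(\theta)$ be the set of constraints active at the optimizer. An active constraint is *strongly active* if its multiplier is positive, and *weakly active* otherwise. A set $\mathcal A\subseteq\mathcal A(\theta)$ is *optimal at* $\theta$ if it contains all strongly active constraints. Its *critical region* consists of all $\theta$ at which it is optimal. It is *full-dimensional* if $\mathcal A=\mathcal A(\theta)$ on a nonempty open set.

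### 2.2. The connected-graph approach

Algorithms differ in the moves they allow, so we work with a range of graphs.

**Definition 3** (*Active-set graphs*)**.** Two full-dimensional sets $\mathcal A$ and $\mathcal A\cup\{i\}$, $i\notin\mathcal A$, form a *regular step* if both are optimal at some $\theta\in\operatorname{int}\Theta$ where $i$ is the only weakly active constraint. For $r\ge1$:

- $G_0$ has the full-dimensional sets as nodes and the regular steps as edges.
- $G_r$ has the same nodes, and joins any two that differ in at most $r$ constraints.
- $G_r^+$ has all sets that are optimal somewhere as nodes, with the same edge rule as $G_r$.

Thus $G_0\subseteq G_r\subseteq G_r^+$. A regular step is the nondegenerate facet crossing of Tøndel et al. (2003). A search over full-dimensional sets that takes all regular steps, and otherwise only adds, drops or exchanges one constraint, explores a graph between $G_0$ and $G_2$. For bound constraints, the general connectivity theorem reads as follows.

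**Theorem 4** (*Arnström & Axehill, 2024, Theorem 1*)**.** *For problem (1), the graph $G_1^+$ is connected.*

## 3. Limits of the connected-graph approach

**Theorem 5** (*Connectivity*)**.** *For every $r\ge1$ there is a rational plant $(A,B,D,E)$, with $E$ invertible and $A$, $A-BE^{-1}D$ Schur stable, with the following property. From a QBF $\Phi$ and an integer $\kappa\ge1$ given in unary, one can compute in polynomial time a horizon and a reference for (1) such that:*

1. *If $\Phi$ is true, then $G_0$ is connected.*
2. *If $\Phi$ is false, then the critical regions of each component of $G_r$ lie in a horizontal strip of height $2^{-\kappa}$.*

*In both cases, weakly active constraints occur only on finitely many lines.*

In the second case, a search of $G_r$ covers at most a fraction $2^{-\kappa}$ of $\Theta$, wherever it starts.

**Corollary 6.** *For this plant and each $0\le s\le r$, deciding whether $G_s$ is connected is PSPACE-complete. Unless $\mathrm{NP}=\mathrm{PSPACE}$, no condition in NP or coNP is necessary and sufficient for connectivity.*

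**Proof.** Hardness follows from Theorem 5. For a candidate active set, the multipliers and slacks are affine in $\theta$, so nodes and edges can be recognized in polynomial time by linear programming. Reachability can therefore be tested for every pair of nodes in polynomial space (Savitch, 1970). The last claim follows because PSPACE is closed under complement. ∎

The second theorem needs no degenerate facets.

**Theorem 7** (*Distances*)**.** *For the same plant there is $c>0$ with the following property. From a QBF $\Phi$, one can compute in polynomial time an instance of (1), an integer $\ell$, and points $\theta^\pm$ with full-dimensional active sets $\mathcal A^\pm=\mathcal A(\theta^\pm)$, such that:*

1. *If $\Phi$ is true, then $\mathcal A^-$ and $\mathcal A^+$ have distance at most $\ell$ in $G_0$.*
2. *If $\Phi$ is false, then their distance in $G_r^+$ exceeds $2^{c\sqrt N}\ell$.*

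*In both cases, $G_0$ is connected and only finitely many parameters have more than one weakly active constraint.*

Approximating distances within a factor $2^{c\sqrt N}$ is therefore PSPACE-hard in every graph between $G_0$ and $G_r^+$, including that of Theorem 4.

**Remark 8.** With one parameter, regular steps join only consecutive intervals. If $G_0$ is disconnected, two consecutive intervals that do not form a regular step certify this. Connectivity of $G_0$ is then in coNP. Two parameters are thus the minimum for its PSPACE-hardness, unless $\mathrm{NP}=\mathrm{PSPACE}$.

## 4. From a program to an MPC problem

### 4.1. Register programs

A program acts on registers $X\in\mathbb R^w$, initially $(\theta_1,\theta_2,0,\dots,0)$. Here $w$ is an absolute constant, large enough for the programs below. These programs never write to $X_1,X_2,X_3$.

There are finitely many *channels*. Each has a row in a read matrix $C$ and a column in a write matrix $W$:

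| Channel | Row of $C$ | Column of $W$ |
|---|---|---|
| arithmetic $(i,j,\pm)$, $1\le i,j\le w$ | $\mathbf 1_j^T$ | $\pm2\cdot\mathbf 1_i$ |
| twin $i$, $0\le i\le r$ | $\mathbf 1_4^T$ | $0$ |
| gate $g$ | $\mathbf 1_5^T$ | $0$ |

Let $L$ be the identity matrix on the channels, except that $L_{gi}=i$ for twin $i$. Put $S=LL^T+CC^T\succ0$.

Step $k$ of a program specifies a set $J_k$ of channels and a vector $\beta_k$ of *biases*. Its *arguments* are the entries of $(CX)_{J_k}+\beta_k$. It solves the complementarity problem

$$
0\le\zeta_k\ \perp\ v_k:=S_{J_kJ_k}\zeta_k-(CX)_{J_k}-\beta_k\ge0 \tag{2}
$$

and updates $X\leftarrow X+W\zeta_k$, where $\zeta_k$ is extended by zeros. Since $S\succ0$, the solution is unique and Lipschitz in the arguments.

A *unit* is a pair consisting of a step and one of its channels. It is *on* if its entry of $\zeta_k$ is positive, *off* if its entry of $v_k$ is positive, and *critical* if both vanish. We use three kinds of step.

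- An *arithmetic step* uses one channel $(i,j,\pm)$. The diagonal entry of $S$ is $2$, so the step performs $X_i\leftarrow X_i\pm(X_j+\beta)_+$.
- A *plain probe* uses all twins, with a common argument $\pi$.
- A *gated probe* uses all twins, with a common argument $\pi$, and the gate, with argument $\gamma$.

The twins of one gated probe form a *class*. Every other unit is a class by itself.

Affine operations can be performed by steps whose arguments are always at least $1$. To add a constant $s$, add $(X_3+1+s_+)_+$ and subtract $(X_3+1+(-s)_+)_+$. To add or subtract $X_j$, use $(X_j+V)_+$ with $V\ge1+\max_\Theta|X_j|$, and then correct the constant. Subtracting a register from itself *resets* it. A block of arithmetic steps is *self-contained* if it resets each register other than $X_1,X_2,X_3$ before otherwise using it.

**Lemma 9** (*Probes*)**.**

*(a) In a gated probe, all twins are off if $\pi<0$, and all are on if $\pi>r(r+2)\gamma_+$. If $\gamma\le0$, all twins have the same status. Two twins can be critical together only if $\pi=0$ and $\gamma\le0$.*

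*(b) Suppose the arguments of a plain probe are changed individually by at most $\eta$. Then all twins are off if $\pi<-\eta$, and all are on if $\pi>(2r+1)\eta$.*

**Proof.** For a gated probe, put $\sigma=\sum_{i=0}^r\zeta_i$. Then (2) reads

$$
\zeta_i=(\pi-\sigma-i\zeta_g)_+,\qquad S_{gg}\zeta_g=\Big(\gamma-\sum_i i\zeta_i\Big)_+ .
$$

Hence $\zeta_g\le\gamma_+$, and the claims for $\pi<0$ and for $\gamma\le0$ follow. If some twin is not on, then $\pi-\sigma\le r\zeta_g$. Every $\zeta_i$ is then at most $r\zeta_g$, which gives $\pi\le r(r+2)\gamma_+$. If two twins are critical, both their brackets vanish, so $\zeta_g=0$. All twin brackets then vanish, giving $\sigma=\pi=0$ and $\gamma\le0$.

In (b), $\zeta_i=(\pi_i-\sigma)_+$ with $|\pi_i-\pi|\le\eta$, which gives the first claim. If twin $i$ is not on, then $\pi_i\le\sigma$ and every other $\zeta_j$ is at most $2\eta$. Thus $\pi\le(2r+1)\eta$. ∎

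**Example 10.** For $r=1$, a gated probe divides the $(\pi,\gamma)$ plane into five cones. In cyclic order, their sets of units that are on are
$$\emptyset,\quad\{g\},\quad\{g,0\},\quad\{g,0,1\},\quad\{0,1\}.$$
The first and last cones meet along the half-line $\pi=0$, $\gamma\le0$. Single changes cannot cross this wall, but they can pass around its end.

### 4.2. A plant that executes every program

**Lemma 11** (*Realization*)**.** *For each $r$ there is a rational plant, with $E$ invertible and $A$, $A-BE^{-1}D$ Schur stable, for which the following holds. Given a program with $n$ steps and biases bounded by $\bar\beta$, a rational $\eta\in(0,1)$, and at most two rational points of $\Theta$, one can compute in polynomial time an instance of (1) with*
$$N=O\big(n\,(n+\log((2+\bar\beta)/\eta))\big)$$
*and these properties.*

*(a) Each unit corresponds to a lower input bound, and no other bound is ever active. There are continuous errors $e_k(\theta)$, equal within each class, which define a* perturbed run *with biases $\beta_k+e_k(\theta)$. In this run a unit is on, off or critical exactly when its bound is strongly active, inactive or weakly active, respectively.*

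*(b) Each argument in the perturbed run is within $\eta$ of its exact value.*

*(c) Suppose a self-contained block computes $X_4$ immediately before a probe, and all exact arguments in the block exceed $\eta$ in absolute value on a convex set. Then the errors in the twin arguments are $\eta$-Lipschitz on that set.*

*(d) Critical units occur only on finitely many lines, which avoid the given points. Units of two different classes are critical together at only finitely many parameters.*

**Proof.** *Step 1: The plant.* Put $B_1=(W+C^T)L^{-T}$. Fix a rational $\rho\in(0,1)$ so small that $\rho(I+B_1L^{-1}C)$ is Schur stable and $(\rho^{-2}-1)I\succ B_1B_1^T$. By $LDL^T$ factorization and the four-square theorem, there is a rational rectangular matrix $B_2$ with

$$
B_1B_1^T+B_2B_2^T=(\rho^{-2}-1)I. \tag{3}
$$

The plant has inputs $u=(u',u'')$ and outputs $y=(y',y'')$, where $u'$ and $y'$ are indexed by the channels:

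$$
y'_t=L^{-1}(u'_t+Cx_t),\qquad y''_t=u''_t,\qquad x_{t+1}=\rho(x_t+B_1y'_t+B_2y''_t).
$$

Here $E$ is invertible, $A=\rho(I+B_1L^{-1}C)$ and $A-BE^{-1}D=\rho I$.

*Step 2: The reference.* An integer $\Delta\ge1$ and a number $\delta\in(0,1)$ will be chosen below. Put $\varepsilon=\rho^\Delta$ and $N=n\Delta+1$. Let $d$ be the vector on the units that equals $\delta^m$ on the $m$th class.

Identify the units of step $k$ with the lower bounds on $(u'_{k\Delta})_{J_k}$. Define a nominal input $\bar u$ to be $-\varepsilon^k(\beta_k+d_k)$ on these entries and $2$ on all other entries. Let $y^R$ be the response to $\bar u$ from the zero state. With $z=y-y^R$, we have $u''_t=\bar u''_t+z''_t$ and

$$
u'_t=\bar u'_t-\rho^tCx_0+Lz'_t-C\sum_{s<t}\rho^{t-s}(B_1z'_s+B_2z''_s).
$$

Let $\Psi$ be the invertible matrix multiplying $z$ in these equations. By (3) and $B_1L^T=W+C^T$, summing the geometric series gives the channel blocks

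$$
(\Psi\Psi^T)_{ts}=\begin{cases}S-\rho^{2t}CC^T,&t=s,\\ -\rho^{t-s}CW-\rho^{t+s}CC^T,&t>s.\end{cases}\tag{4}
$$

For now, retain only the bounds belonging to units. The cost is $\frac12\|z\|_2^2$, so stationarity gives $z=\Psi^T\lambda$. Write the multipliers and slacks of step $k$ as $\varepsilon^k\zeta_k$ and $\varepsilon^kv_k$. By (4), the optimality conditions become $0\le\zeta_k\perp v_k\ge0$, where

$$
v_k=\Big[S\zeta_k-C\Big(x_0+\sum_{l<k}W\zeta_l\Big)\Big]_{J_k}-\beta_k-e_k, \tag{5}
$$

$$
e_k=d_k+\Big[\sum_{l>k}\varepsilon^{2(l-k)}W^TC^T\zeta_l+\sum_{l=1}^n\varepsilon^{2l}CC^T\zeta_l\Big]_{J_k}. \tag{6}
$$

This is (2) with perturbed biases. Twins have identical rows in $C$ and zero columns in $W$, so the errors are equal within each class.

*Step 3: Estimates.* Let $\|f\|_*$ be the sum of the supremum norm and the Lipschitz constant of $f$ on $\Theta$. Put $\Lambda=\max_k\|\zeta_k\|_*$ and $\bar e=\max_k\|e_k\|_*$. Both are finite, because the multipliers are continuous and piecewise affine.

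The solution map of (2) is Lipschitz and vanishes at zero. Induction on the steps, together with (6), gives a constant $K\ge2$ depending only on $r$ such that

$$
\Lambda\le K^n(1+\bar\beta+\bar e),\qquad \bar e\le\delta+Kn\varepsilon^2\Lambda .
$$

We take $K$ large enough for the remaining estimates in this step as well. Choose the least $\Delta$ with
$$2nK^{n+1}(2+\bar\beta)\varepsilon\le\tfrac12\eta K^{-n},$$
and require $\delta\le\frac12\eta K^{-n}$. Then $N$ has the stated size, and

$$
\Lambda\le2K^n(2+\bar\beta),\qquad \bar e\le\eta K^{-n}.
$$

The $n$ steps amplify bias errors by at most $K^n$, which proves (b).

In the setting of (c), every argument in the block has a constant sign, the same in both runs. Each step is therefore affine, and each reset cancels the previous register content exactly. The resulting error is a fixed linear combination of entries of the $e_k$, with coefficients of total absolute value at most $K^n$. This proves (c).

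The rows of $\Psi$ have uniformly bounded Euclidean norm, and $\|Cx_0\|_\infty\le1$. Hence
$$\|u-\bar u\|_\infty\le1+Kn\varepsilon\Lambda\le\tfrac32 .$$
We have $|\bar u|\le1$ on units and $\bar u=2$ elsewhere. All omitted bounds thus hold strictly, which proves (a).

*Step 4: The choice of $\delta$.* Collect (5) and (6) as $v=M\zeta-q(\theta)-d$, with $q$ affine. Up to positive diagonal scalings, $M$ is a principal submatrix of $\Psi\Psi^T$. Its principal submatrices are therefore invertible.

Fix a set $\mathcal I$ of units, and impose $v=0$ on $\mathcal I$ and $\zeta=0$ outside $\mathcal I$. For $i\notin\mathcal I$, this gives
$$v_i=\alpha_i^T\theta+\varphi_i(d),$$
where $\varphi_i$ is affine. All coefficients have polynomial length, uniformly in $\mathcal I$.

Temporarily let $d$ range over all vectors that are constant on classes. Let $\mathcal K$ be a class not contained in $\mathcal I$. The vector
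$$\mathbf 1_{\mathcal K}+(M-I)\mathbf 1_{\mathcal K\cap\mathcal I}$$
is constant on classes. For a singleton, the second term vanishes. For a class of twins, this follows from (5), (6) and the fact that the twin block of $S-I$ consists of ones.

Subtracting this vector from $d$ changes $\zeta$ by $-\mathbf 1_{\mathcal K\cap\mathcal I}$ and $v$ by $\mathbf 1_{\mathcal K\setminus\mathcal I}$. Thus each $\varphi_i$ is nonconstant. So is every nontrivial linear combination of $\varphi_i$ and $\varphi_j$ when $i,j$ lie in different classes. Substituting the powers $\delta^m$ turns these functions into nonconstant polynomials in $\delta$.

Consider, for all $\mathcal I$, the following polynomials:

- each $v_i$, evaluated at $\theta=0$ and at the given points;
- for $i,j$ in different classes with $\alpha_i,\alpha_j$ linearly dependent, a nontrivial combination of $v_i,v_j$ that cancels $\theta$.

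Their degrees are polynomially bounded, and their coefficients can be taken of polynomial length. By Cauchy's root bound, a single $\delta=2^{-\mathrm{poly}}$ lies below all their positive roots. It can be chosen without listing them.

For this $\delta$, each equation $v_i=0$ defines at most a line, which avoids the given points. Two such equations from different classes have at most one common solution. Taking $\mathcal I$ to be the set of units that are on at $\theta$ proves (d). Finally, $y^R$ is computed in polynomial time by simulating the fixed plant. ∎

**Lemma 12** (*Regular paths*)**.** *In an instance from Lemma 11, let $U\subseteq\operatorname{int}\Theta$ be open and connected. Suppose only finitely many points of $U$ have more than one critical unit. If no unit is critical at $\theta,\theta'\in U$, then $\mathcal A(\theta)$ and $\mathcal A(\theta')$ are joined in $G_0$ through active sets attained in $U$.*

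**Proof.** Move the endpoints slightly off the lines of Lemma 11(d), without changing their active sets. Join them by a polygonal path in $U$ that avoids the exceptional points and meets the lines finitely often. At each meeting at most one unit is critical, and all other units keep their status nearby. The active sets on the two sides are therefore equal or form a regular step. ∎

## 5. From a formula to a maze

### 5.1. The maze

Let $\Phi$ have $\nu\ge1$ variables. Put $b=2\nu+\kappa+2$ and $h=2^{-b}$, and divide $\Theta$ into square *cells* of side $h$. Group the rows of cells into $2^{\kappa+2}$ *bands* of $4^\nu$ rows each.

Some cell sides will be *walls*, and the remaining interior sides are *open*. The *maze* is the graph on the cells in which two cells are adjacent if they share an open side.

**Lemma 13** (*Maze*)**.** *The walls can be chosen so that:*

*(a) If $\Phi$ is true, the maze is connected.*

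*(b) If $\Phi$ is false, every band except the lowest contains a path of walls from the left boundary of $\Theta$ to the right boundary.*

*(c) Whether the left or lower side of a cell is open is given by a Boolean formula in the binary digits of the cell's indices. The formula has bounded depth and unbounded fan-in, and is computable in polynomial time.*

**Proof.** We use integer lattice coordinates. A *tile of level $j$* is a grid graph on $\{0,\dots,2^j\}\times\{0,\dots,4^j-1\}$. It carries a formula with $j$ remaining quantifiers and a label in $\{0,1,\bot\}$.

At level $0$, the single horizontal edge is present exactly when the value of the formula equals the label.

A tile of level $j\ge1$ contains its left and right columns as paths. It also contains eight tiles of level $j-1$, arranged in four rows indexed by $(\sigma_0,\sigma_1)\in\{0,1\}^2$. In that row, tile $i\in\{0,1\}$ has offset
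$$\big(i\,2^{j-1},\ (2\sigma_0+\sigma_1)4^{j-1}\big)$$
and sets the outermost variable to $i$. Combine $\sigma_0$ and $\sigma_1$ by AND for a universal quantifier and by OR for an existential one. If the result equals the parent's label, tile $i$ receives label $\sigma_i$. Otherwise it receives $\bot$.

We claim that every tile is a forest, and that its outer columns are joined exactly when its value equals its label. This holds at level $0$. Inductively, each row consists of two forests sharing one path, so it is a forest. It joins the outer columns exactly when both of its tiles do. Only the row indexed by the two actual truth values can do so, and it does exactly when the parent's label is correct. After the two outer columns are contracted, the rows are forests sharing only two vertices. A cycle would need two rows joining these vertices, so there is none. This proves the claim.

In each band except the lowest, place the tile for $\Phi$ with label $0$ against the left boundary. Join its lower right corner to the right boundary by a horizontal path. The edges so placed are the walls, and different copies are disjoint.

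If $\Phi$ is false, the claim gives (b). If $\Phi$ is true, each tree of walls meets $\partial\Theta$ in one path, in one point, or not at all. The only cycle in the union of the walls and $\partial\Theta$ is then $\partial\Theta$. By Euler's formula there is one bounded face, which proves (a).

For (c), consider a lattice point $(p,q)$ of the top-level tile. The edge above it is present exactly when, for some $1\le j\le\nu$, we have $2^j\mid p$ and $q\not\equiv-1\pmod{4^j}$. For the edge to its right, the binary digits of $p$ give the variable assignment and the base-four digits of $q$ give the rows. This edge is present exactly when each row is consistent with the preceding label and the quantifier-free formula equals the last label. Each consistency test involves at most five binary digits. All these tests have bounded depth, as do the tests locating the tiles, the added paths and the boundary. ∎

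### 5.2. Reading a position from an active set

Let $T(\xi)=2\xi-2(2\xi-1)_+$ be the tent map on $[0,1]$. A program applies it using affine operations and one further step, whose argument is $2\xi-1$. Put
$$\pi_j(\xi)=T^j(\xi)-\tfrac12 .$$
The zeros of $\pi_j$ are the odd multiples of $2^{-j-1}$, and $|\pi_j(\xi)|$ is $2^j$ times the distance from $\xi$ to the nearest zero.

For a mesh $\mu=2^{-m}$, the signs of $\pi_0,\dots,\pi_{m-1}$ form the reflected Gray code. This is a bijection between the $2^m$ mesh intervals and the binary words of length $m$. Each interior mesh point is a zero of exactly one $\pi_j$, and we say that it *belongs to* bit $j$.

Suppose a program probes $\pi_0(\xi),\dots,\pi_{m-1}(\xi)$ for some quantity $\xi=\xi(\theta)$. An active set then defines a word. Its $j$th symbol is $1$ if the set contains all twins of probe $j$, $0$ if it contains none, and $*$ otherwise. A *completion* replaces each $*$ by a bit, and so names a mesh interval.

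We call the probes *accurate* if, whenever $|\pi_j(\xi)|\ge\mu/8$, the twins of probe $j$ are all on or all off, according as $\pi_j(\xi)$ is positive or negative.

**Lemma 14** (*Position code*)**.** *Suppose the probes are accurate, and let $\mathcal A,\mathcal A'$ be optimal at $\theta,\theta'$, respectively. Every completion for $\mathcal A$ is an interval at distance at most $\mu/8$ from $\xi(\theta)$. If $\mathcal A$ and $\mathcal A'$ differ in at most $r$ constraints, they have a common completion, and $|\xi(\theta)-\xi(\theta')|\le5\mu/4$.*

**Proof.** A symbol can be wrong or equal to $*$ only if a mesh point belonging to its bit lies within $\mu/8$ of $\xi(\theta)$. There is at most one such point, and the two values of its bit name the two intervals adjoining it. This proves the first claim.

If one word has $0$ where the other has $1$, the sets differ in at least $r+1$ constraints. Otherwise the words have a common completion, and the distance bound follows from the first claim. ∎

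Let $P_0$ be the set of cell centres. Let $P_1$ and $P_2$ be the sets of midpoints of open vertical and open horizontal sides, respectively.

**Lemma 15** (*Marking the passages*)**.** *For $a=0,1,2$, one can construct in polynomial time an arithmetic program computing a function $f_a:\Theta\to[0,1]$ that equals $1$ within distance $h/4$ of $P_a$ and $0$ at distance at least $3h/8$ from $P_a$. It uses an absolutely bounded number of registers and biases of magnitude $2^{O(b)}$.*

**Proof.** For $f_1$, put $\xi=(\min(\theta_1+h/2,1),\theta_2)$. This moves the midpoint of the left side of each cell to that cell's centre.

If $\xi_i$ is at least $h/8$ from $h\mathbb Z$, then $\operatorname{sat}(\frac12+2^{b+2}\pi_j(\xi_i))$ is its $j$th Gray bit. The binary digits of the cell index are the prefix parities of these bits. Evaluate the formula of Lemma 13(c) using $\min$, $\max$ and $s\mapsto1-s$. Keep one accumulator per level of the formula, and recompute each digit when it is needed. Multiplication by $2^{b+2}$ is done by repeated doubling.

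The result $\chi$ always lies in $[0,1]$. It indicates whether the left side is open whenever both coordinates of $\xi$ are at least $h/8$ from $h\mathbb Z$. The function
$$\omega(s)=\operatorname{sat}(4T^{b+1}(s)-1)$$
is $0$ within $h/8$ of $h\mathbb Z$ and $1$ at distance at least $h/4$ from it. Hence $f_1=(\chi+\omega(\xi_1)+\omega(\xi_2)-2)_+$ has the required properties.

For $f_2$, exchange the roles of the coordinates. For $f_0$, take $\xi=\theta$ and $\chi=1$. ∎

## 6. Proofs of the main results

### 6.1. Proof of Theorem 5

For each $a\in\{1,2\}$ and $0\le j<b$, the program does the following:

1. It computes $X_5=f_a(\theta)$.
2. It computes $X_4=T^j(\theta_a)$ by a self-contained block that leaves $X_5$ unchanged.
3. It executes a gated probe with $\pi=X_4-\frac12$ and $\gamma=X_5-1+2\eta$.

Apply Lemma 11 with $\eta=h/(100(r+1)^2)$. Part (d) gives the assertion about weakly active constraints.

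Write $\tilde\pi,\tilde\gamma$ for the perturbed arguments. We have $\tilde\gamma\le3\eta$ everywhere, $\tilde\gamma>0$ where $f_a=1$, and $\tilde\gamma<0$ where $f_a=0$. Since $h/8-\eta>3r(r+2)\eta$, the probes are accurate by Lemma 9(a). Completing the words for both coordinates names a cell.

**Suppose $\Phi$ is false.** If the words of a node contain no $*$, they name a single cell.

Otherwise, let a probe for coordinate $a$ give $*$ at the node $\mathcal A(\theta)$. Lemma 9(a) gives $\tilde\gamma>0$, so $f_a(\theta)>0$. Thus $\theta$ is within $3h/8$ of the midpoint of an open side. Every grid line not containing that side is at least $h/8$ away. The only $*$ is therefore the bit of that side, all other bits are correct, and the completions are the two cells adjoining the open side.

In either case, the completions of a node lie in one component of the maze. By Lemma 14, neighbours in $G_r$ share a completion. Hence all completions from one component of $G_r$ lie in one component of the maze.

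By Lemma 13(b), that maze component meets at most two consecutive bands. Their total height is $2\cdot4^\nu h=2^{-\kappa-1}$. By Lemma 14, the critical regions lie within $h/8$ of these bands. They therefore lie in a strip of height $2^{-\kappa-1}+h/4\le2^{-\kappa}$.

**Suppose $\Phi$ is true.** Let $\Omega$ be the closed set on which some probe has $\tilde\pi=0$ and $\tilde\gamma\le0$. Put $U=\operatorname{int}\Theta\setminus\Omega$. By Lemmas 9(a) and 11(d), only finitely many points of $U$ have more than one critical unit. We show that every node is attained in one and the same component of $U$.

Consider an interior grid line $\theta_a=ih$ belonging to bit $j$, and the strip $|\theta_a-ih|\le h/2$. Every other bit $l$ of coordinate $a$ has $|\pi_l|\ge h/2$ there, so its perturbed argument does not vanish. In the block computing $T^j(\theta_a)$, each argument is either at least $1$ or equal to $2\pi_l(\theta_a)$ for some $l<j$. Lemma 11(b) and (c) thus give, on the strip,

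$$
\psi_a(\theta):=\pm2^{-j}\tilde\pi(\theta)=\theta_a-ih+e(\theta),\qquad |e|\le\eta,\quad \operatorname{Lip}(e)\le\eta. \tag{7}
$$

Take the segment joining two cell centres through an open side. Only the argument $\tilde\pi$ of that side's bit can vanish on it, and only within $\eta$ of the midpoint. There $f_a=1$, so $\tilde\gamma>0$. The segment lies in $U$. By Lemma 13(a), all cell centres lie in one component $U_0$ of $U$.

By (7), the zero sets of the arguments $\tilde\pi$ are closed and have empty interior. Every node is therefore attained at some $\theta\in\operatorname{int}\Theta$ where no unit is critical and no $\tilde\pi$ vanishes.

Let $p$ be a nearest grid vertex to $\theta$. If $p_a\in\{0,1\}$, let $s_a$ be the sign pointing into $\Theta$. In that case no argument $\tilde\pi$ of coordinate $a$ vanishes within $h/2$ of $p$. Otherwise let $s_a$ be the sign of $\psi_a(\theta)$ for the grid line through $p$.

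Move along the segment from $\theta$ to the cell centre $p+\frac h2(s_1,s_2)$. For each coordinate with $p_a\notin\{0,1\}$ there are two cases.

- If $s_a(\theta_a-p_a)\ge h/4$, then $s_a\psi_a\ge h/4-\eta>0$ on the whole segment.
- Otherwise $s_a\theta_a$ increases by at least $h/4$ along a segment of length at most $h$. By (7), $s_a\psi_a$ increases from its positive initial value.

No $\tilde\pi$ vanishes on the segment, so $\theta\in U_0$. Lemma 12 now shows that $G_0$ is connected. ∎

### 6.2. Proof of Theorem 7

We now let the walls be crossed, but only at the cost of exponentially many moves. Take $\kappa=1$, and let $\theta^-$ and $\theta^+$ be the centres of the lower left and upper left cells.

The first part of the program executes plain probes for the first $b+4$ Gray bits of each of $\theta_1$ and $\theta_2$. It then computes
$$X_4=H(\theta):=\min\big(f_0+f_1+f_2,\tfrac23\big).$$
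Let $n_0$ be the number of units in this part, and put $\ell=2^{n_0}$ and $\tau=2n_0$.

The second part repeats two operations $\tau$ times. It executes a plain probe with argument $X_4-\frac12$, and then applies $T$ to $X_4$. It thus probes the first $\tau$ Gray bits of $H$.

Apply Lemma 11 with the points $\theta^\pm$ and $\eta=2^{-\tau}/(100(r+1))$. Since $\tau\ge b+4$, all probes are accurate by Lemma 9(b). The program has $O(n_0)$ steps and biases of magnitude $2^{O(n_0)}$, so $N=O(n_0^2)$.

All classes are singletons. By Lemma 11(d), only finitely many parameters have more than one weakly active constraint, and $\mathcal A^\pm$ are full-dimensional. Lemma 12 with $U=\operatorname{int}\Theta$ shows that $G_0$ is connected.

**Suppose $\Phi$ is true.** The open set
$$\{\theta\in\operatorname{int}\Theta: f_0+f_1+f_2>\tfrac23\}$$
contains every segment joining two cell centres through an open side. By Lemma 13(a), both $\theta^\pm$ lie in one component $U$ of this set.

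On $U$ we have $H=\frac23$, which is a fixed point of $T$. Every exact argument in the second part is then at least $\frac16$. By Lemmas 9(b) and 11(b), all units of that part are on throughout $U$. At most $2^{n_0}$ active sets are therefore attained in $U$, and Lemma 12 gives a path of length at most $\ell$ in $G_0$.

**Suppose $\Phi$ is false.** Take a path of length $m$ from $\mathcal A^-$ to $\mathcal A^+$ in $G_r^+$. Choose parameters $\theta^0=\theta^-,\theta^1,\dots,\theta^m=\theta^+$ at which its nodes are optimal. Lemma 14 gives

$$
\|\theta^{i+1}-\theta^i\|_\infty\le\frac54\cdot\frac h{16}<\frac h8,\qquad |H(\theta^{i+1})-H(\theta^i)|\le\frac54\,2^{-\tau}.
$$

By Lemma 13(b), the polygonal line through these parameters meets a wall. Some $\theta^i$ is therefore within $h/8$ of a wall. Every point of $P_0\cup P_1\cup P_2$ is at least $h/2$ from every wall, so $H(\theta^i)=0$ by Lemma 15.

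Along the path, $H$ falls from $\frac23$ to $0$ and returns to $\frac23$. Consequently
$$m\ge\frac43\cdot\frac45\,2^\tau>2^{n_0}\ell .$$
Since $N=O(n_0^2)$, we have $n_0\ge c\sqrt N$ for some $c>0$ depending only on $r$. ∎

## 7. Conclusions

For moves of any fixed size, connectivity of the full-dimensional active sets has no exact criterion in NP or coNP, unless $\mathrm{NP}=\mathrm{PSPACE}$. This holds for a fixed stable plant with two parameters, linearly independent active constraints and a uniformly conditioned Hessian. Admitting lower-dimensional regions restores connectivity, but distances remain PSPACE-hard to approximate within a factor $2^{c\sqrt N}$.

These are worst-case statements in the size of the problem data, not in the number of regions. The plant has many inputs and direct feedthrough, and the references need polynomially many bits of precision. Theorem 5 also relies on exact simultaneous switching, while Theorem 7 does not. Whether either result holds for a single-input plant, or for a constant reference, is left open.
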